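# A Randomized Approximation Scheme for Bisection, Min Eq and Min 2Sat on Decompositions of Bounded Mim-Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unweighted Bisection, Min Eq and Min 2Sat are shown to have randomized polynomial-time approximation schemes on graphs given with a decomposition of bounded mim-width, and hence on interval, circular-arc and permutation graphs. The theorem covers all fragile binary constraints over a fixed alphabet, with exact cardinality conditions. It holds for a more general width parameter, which is also bounded on everywhere-dense graphs.

## 1 Introduction

Sampling gives approximation schemes for many minimization problems when every variable occurs in a constant fraction of the possible constraints. Arora, Karger and Karpinski [6] proved this for Bisection, and Bazgan and Fernandez de la Vega [7] for Min Eq and Min 2Sat. Higher arities followed in [8], and Karpinski and Schudy [16] extended the results to all *fragile* constraints. On general graphs there are approximations within $O(\log n)$ for Bisection [19] and $O(\sqrt{\log n})$ for Min Eq [2]. A recent preprint [17] shows that every constant ratio is NP-hard for Min UnCut, a special case of Min Eq.

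For maximization problems, density can sometimes be replaced by structure. DeHaan and Lee [11] give an approximation scheme for binary maximum constraint satisfaction on interval graphs and on graphs of bounded rank-width. Ahmadzadeh and Alimi [3] give an efficient scheme for Max Cut on interval graphs. On interval graphs both papers delete a small fraction of the edges. A minimization problem does not allow this, since its optimum may be far smaller than the number of edges.

We prove that the problems of [7] have approximation schemes on graphs given with a decomposition of bounded *sampling width*. This parameter is at most the mim-width, so it is bounded on the classes just mentioned. It is also bounded on everywhere-dense graphs. We know of no earlier approximation scheme for Bisection or Min UnCut on interval graphs or on permutation graphs. Min UnCut is NP-hard on both classes [1, 12].

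The algorithm is a dynamic program on a tree of logarithmic depth. Each cut of the tree needs a sample for each of logarithmically many degree scales, and remembering all the samples on a path costs quasi-polynomial time. A similar obstacle occurs in the scheme of Garg and Mömke [13]. Our main tool is a random inspection: the program first guesses the values of a sample, and only then tosses a coin to decide what it will remember. The resulting errors form a martingale, whatever the program guesses. By measuring costs relative to a predicted value for each vertex, we bound these errors by a small fraction of the optimum.

We also use exhaustive sampling [6], the piecewise replacement of an optimal solution [14], sampling by first elements in a random order [10], and random pivoting [4].

## 2 Preliminaries

Logarithms are to base 2, and $[P]$ is the indicator of a statement $P$.

**Approximability.** A minimization problem has a *randomized ptas* if, for each fixed $\varepsilon>0$, some polynomial-time algorithm finds a solution of value at most $(1+\varepsilon)\,opt$ with probability at least $2/3$.

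**Decompositions.** Graphs are simple and have a vertex set $V$ of size $n\ge2$. A *decomposition* is a tree of maximum degree at most 3 whose leaves are the elements of $V$. Each tree edge defines a *cut*, that is, a partition of $V$ into two sides. An *induced matching* of size $m$ across a cut consists of vertices $v_1,\dots,v_m$ on one side and $u_1,\dots,u_m$ on the other, with $v_i$ adjacent to $u_j$ exactly when $i=j$. The *mim-width* of a decomposition [20] is the largest size of an induced matching across one of its cuts.

**Sampling width.** Let $w\ge1$ be an integer. A *sampling decomposition of width $w$* for a graph $G$ consists of a decomposition and a graph $H\supseteq G$ on $V$, called the *host*. Every cut must satisfy two conditions.

- **(M)** $H$ has no induced matching of size $w+1$ across the cut.
- **(D)** For every real $d>0$, among any $w+1$ vertices on one side that each have at least $d$ host neighbors on the other side, some two have at least $d/w$ common neighbors in $G$.

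The common neighbors in (D) may lie on either side.

**Fragile constraints.** Let $\Omega$ be an alphabet of size $q\ge2$, and let $0<\tau\le1$. An edge $vu$ has a rational cost $c_{vu}(a,b)=c_{uv}(b,a)\in[0,1]$ when $v$ takes the value $a$ and $u$ the value $b$. Following [16], we call the edge *$\tau$-fragile* if, in both orientations,
$$c_{vu}(a,b)+c_{vu}(a,b')\ge\tau\qquad\text{for all } a \text{ and all } b\ne b'.$$

The general problem is the following.

FRAGILE MIN 2CSP

*Input:* A graph $G$ with $\tau$-fragile edges, unary costs $c_v:\Omega\to\mathbb Q_{\ge0}$, and a *count vector* $(k_a)_{a\in\Omega}$ of nonnegative integers with sum $n$.

*Solution:* An assignment $x\in\Omega^V$ that uses each value $a$ exactly $k_a$ times.

*Value:* $val(x)=\sum_v c_v(x_v)+\sum_{vu\in E(G)}c_{vu}(x_v,x_u)$.

The version without cardinality conditions is solved by trying all count vectors, of which there are at most $(n+1)^q$.

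As in [7], Min 2Sat and Min Eq ask for a truth assignment satisfying as few as possible of a set of 2-clauses, or of equivalences between literals. Their graph joins two variables if they occur together in a constraint. Bisection minimizes the number of edges between two halves of equal size. Min UnCut minimizes the number of edges within the two sides of a partition.

## 3 The Results

**Theorem 1.** *There is a randomized algorithm which, given an instance of Fragile Min 2CSP, a sampling decomposition of width $w$ for its graph, and $0<\varepsilon\le1$, finds with probability at least $2/3$ a solution of value at most $(1+\varepsilon)\,opt$. Its running time is $n^{\mathrm{poly}(w,q,1/\tau,1/\varepsilon)}$ times a polynomial in the input length.*

**Theorem 2.** *Consider the unweighted problems Bisection, Min Eq, Min 2Sat, Min UnCut, Uniform Sparsest Cut, Multiway Cut with a fixed number of terminals, and Min Unique Games with a fixed alphabet. Each has a randomized ptas on the following inputs, for fixed $w$ and $0<\delta\le1$:*

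1. *graphs given with a decomposition of mim-width at most $w$;*
2. *interval, circular-arc, permutation and convex bipartite graphs, and graphs of rank-width at most $w$;*
3. *graphs of minimum degree at least $\delta n$;*
4. *graphs of minimum degree at least $\delta\ell$ given with an ordering of bandwidth at most $\ell$, where $\ell\ge1$ is arbitrary.*

Case 3 is the known everywhere-dense case [6, 7, 16]. We include it to show that one algorithm covers both density and structure.

**Remark.** Neither (M) nor (D) can be dropped unless NP = RP. Take a cubic graph, put $x_u\equiv x_v$ on each edge, and add a variable $y$ with both $x_v\equiv y$ and $x_v\equiv\neg y$ for every $v$. A ptas for these instances of Min Eq would give one for cubic Max Cut, which is APX-hard [5]. Yet (M) holds with $H=K_n$ and $w=1$, while (D) holds with $H=G$ and $w=4$.

We first deduce Theorem 2 from Theorem 1. To prove Theorem 1, we balance the tree and construct the samples and predictions (Lemmas 2–5). We then define the dynamic program and bound its size (Lemmas 6 and 7). Finally we show that its value is at least the expected value of the output, and on average is not much larger than the optimum (Lemmas 8–10).

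## 4 The Proofs

**Lemma 1.** *In cases 1, 3 and 4 of Theorem 2, one can find sampling decompositions of widths $w$, $\lceil2/\delta^2\rceil$ and $\lceil50/\delta^2\rceil$ respectively.*

*Proof.* In case 1 take $H=G$, and consider $w+1$ vertices as in (D). By (M), they cannot each have a neighbor across the cut that is adjacent to none of the others. So one of them shares each of its neighbors across the cut with one of the other $w$. This gives (D).

For the other cases we use the following fact. Among $k=\lceil2/\delta\rceil$ subsets of size at least $\delta m$ of a set of size at most $m$, some two share at least $\delta^2m/2$ elements. Otherwise their union would have more than $k\delta m-\binom k2\delta^2m/2\ge k\delta m/2\ge m$ elements.

In case 3 take $H=K_n$ and any tree, and apply the fact to neighborhoods in $G$.

In case 4 let $H$ join all pairs at distance at most $\ell$ in the ordering. Take the decomposition whose cuts split off a prefix or a single vertex. Host neighborhoods across each cut are nested, so (M) holds. The vertices considered in (D) have all their $G$-neighbors in a set of at most $5\ell$ positions, and $d\le2\ell$. Apply the fact with $m=5\ell$ and $\delta/5$ in place of $\delta$. ∎

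*Proof of Theorem 2.* Case 2 reduces to case 1. For the four named classes, decompositions of bounded mim-width can be found in polynomial time [9]. For bounded rank-width use [18], noting that an induced matching gives an identity submatrix of the adjacency matrix of the cut.

It remains to express each problem as a Fragile Min 2CSP. The costs $[a\ne b]$, $[a=b]$ and $[b\ne\rho(a)]$, where $\rho$ is a permutation, are 1-fragile. This covers Bisection, Min UnCut and Min Unique Games. For Uniform Sparsest Cut try every size of the first side. For Multiway Cut charge a unary cost $n^2$ to each misplaced terminal.

In Min Eq and Min 2Sat, a pair of variables carries at most four constraints, and changing one variable of an unsatisfied constraint satisfies it. Thus a quarter of the number of satisfied constraints on a pair is a $\frac14$-fragile cost. Constraints on a single variable become unary costs, scaled in the same way. ∎

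The rest of this section proves Theorem 1. Put $L=\lfloor\log n\rfloor+1$.

**Lemma 2.** *From a sampling decomposition of width $w$ one can construct in polynomial time a rooted binary tree with leaf set $V$ and depth at most $4L$, with the following property. If $A$ is the set of leaves below a node, then (M), and (D) for vertices in $A$, hold for the cut $(A,V\setminus A)$ with $4w$ in place of $w$.*

*Proof.* A tree of maximum degree at most 3 with $m\ge2$ marked leaves has an edge with at most $2m/3$ of them on each side. We split the decomposition into pieces by deleting such edges. The deleted edges incident with a piece are its boundary edges.

Consider a piece with $m\ge2$ vertices of $V$ and at most three boundary edges. Split it so that each part has at most $2m/3$ vertices of $V$. If a part now has four boundary edges, treat them as marked pendant leaves and split that part again, two against two. Each resulting piece has at most three boundary edges. Continue recursively, discard pieces without vertices of $V$, and suppress nodes with one child. The recursion tree has depth at most $2\log_{3/2}n\le4L$.

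For each node, $V\setminus A$ is a union of at most four sides of original cuts. An induced matching of size $4w+1$ would have $w+1$ edges entering one of these sides, which proves (M). Among $4w+1$ vertices with at least $d$ host neighbors outside $A$, some $w+1$ have at least $d/4$ in the same side. This proves (D). ∎

From now on we use this tree, write $w$ for $4w$, and identify each node with its set of leaves. We write $\Gamma(v)$ for the neighborhood of $v$ **in the host**. Pairs that are not edges of $G$ have cost zero.

Put
$$C_0=\frac{128w}{\tau},\qquad \theta=\frac{\varepsilon}{100\,C_0}.$$
Let $s$ and $K$ be the least powers of two with $s\ge8q/\theta^2$ and $K\ge128/\theta$.

### 4.1 Samples and predictions

The next observation is standard for mim-width (see [9]).

**Lemma 3.** *Let $A$ be a node, $X\subseteq A$ and $Y\subseteq V\setminus A$. If every vertex of $X$ has at most $d$ host neighbors in $Y$, then $X$ has at most $wd$ host neighbors in $Y$.*

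*Proof.* Take a minimal subset of $X$ with the same neighborhood in $Y$ as $X$. Each of its members has a private neighbor in $Y$, so by (M) it has at most $w$ members. ∎

Define an order $<_A$ on $V\setminus A$ as follows. Walk from the root to $A$, and at each step list the vertices of the child not taken, by increasing index. If $v\in A$, then $<_A$ is an initial segment of $<_{\{v\}}$.

**Lemma 4.** *There is an integer $m_0=O(w^2K\log(wK))$ with the following property. Let $\mathcal F$ be a family of nonempty sets of the form $\Gamma(v)\cap I$, where $v\in A$ and $I$ is an interval of $<_A$. Suppose each member contains at least a fraction $1/(2wK)$ of $\bigcup\mathcal F$. Order $V$ uniformly at random, and let $\chi$ be the number of vertices that come first in some member. Then $\mathbf E\,2^{\chi/m_0}\le4$, and hence $\mathbf E\chi\le2m_0$.*

*Proof.* The VC-dimension of $\mathcal F$ is at most $w+2$. Indeed, suppose that a set of size $w+3$ is shattered, and let $u',u''$ be its extremes under $<_A$. For each of its other elements $u$, some member $\Gamma(v)\cap I$ has trace $\{u',u,u''\}$. Then $I$ contains the whole shattered set, so this is also the trace of $\Gamma(v)$. We obtain an induced matching of size $w+1$, contrary to (M).

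We use the theorem of Haussler and Welzl [15]. For a family of VC-dimension at most $k$ on a finite set, and for $\rho\ge2$, a sequence of $O(k\rho\log(k\rho))$ independent uniform draws meets all members of relative size at least $1/\rho$ with probability at least $3/4$. Let $m_0$ be this number of draws for $k=w+2$ and $\rho=2wK$.

Generate the order on $\bigcup\mathcal F$ by first appearances in a sequence of independent uniform draws, and divide the sequence into blocks of length $m_0$. If block $t$ is the first to meet all members, then $\chi\le tm_0$. Hence $\mathbf E\,2^{\chi/m_0}\le\sum_{t\ge1}2^t4^{1-t}=4$. ∎

**Phases.** For $v\in A$ let $D_A(v)=|\Gamma(v)\setminus A|$. If $A$ has a sibling $B$, let $d_A(v)=|\Gamma(v)\cap B|$. When $d_A(v)\ge1$, we say that at $A$ the vertex $v$ has *scale* $i=\lfloor\log d_A(v)\rfloor$ and *class* $j=\lfloor\log D_A(v)\rfloor$. Both lie in $\{0,\dots,L-1\}$.

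A pair $(v,j)$ is a *phase* if $v$ has class $j$ at some node. Let $\mathcal A(v,j)$ be the set of these nodes. Then
$$\sum_{A\in\mathcal A(v,j)}d_A(v)<2^{j+1}.\tag{1}$$
At a node $A\ni v$, the phase is *open* if $2^j\le D_A(v)<K2^j$, and *closed* if $D_A(v)\ge K2^j$. The nodes where it is open form a path containing $\mathcal A(v,j)$.

**Bad edges.** Let $\pi_{vu}(a)$ be a value $b$ minimizing $c_{vu}(a,b)$. An edge of $G$ is *bad* for an assignment $x$ if its cost under $x$ is at least $\tau/2$. There are at most $2\,val(x)/\tau$ bad edges. By fragility,
$$x_u=\pi_{vu}(x_v)\quad\text{for every edge } vu \text{ of } G \text{ that is not bad.}\tag{2}$$

**Lemma 5.** *In randomized polynomial time one can choose, for each phase $(v,j)$, a vertex $p_{v,j}$ and a map $f_{v,j}:\Omega\to\Omega$ with the following properties.*

(a) *For each node $A$, the set $Q_A=\{p_{v,j}:(v,j)\text{ is open at }A\}$ has size at most $9wm_0L$, except with probability at most $n^{-7}$.*

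(b) *For each fixed assignment $x$,*
$$\mathbf E\sum_{(v,j)}2^j\,[f_{v,j}(x_{p_{v,j}})\ne x_v]\le C_0\,val(x).$$

*Proof.* Let $I_{v,j}$ consist of the elements of $\Gamma(v)$ whose rank in $\Gamma(v)$ under $<_{\{v\}}$ lies in $(2^{j-1},2^j]$. For each $j$ draw an independent uniform order of $V$, and let $u_{v,j}$ be the first element of $I_{v,j}$ in that order. The *checkpoint* of $(v,j)$ is the largest node $N$ containing $v$ but not $u_{v,j}$. It satisfies $D_N(v)>2^{j-1}$.

For each $j$, group the vertices having a phase of class $j$ by their checkpoints. Call two members of a group *close* if they have at least $2^{j-1}/w$ common neighbors in $G$. Within each group, repeatedly choose a uniformly random remaining vertex $p$ as a *pivot*. Set $p_{v,j}=p$ for $v=p$ and for every remaining $v$ close to $p$, and remove these vertices. No two pivots of a group are close, so by (D) each group has at most $w$ pivots.

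If $p_{v,j}=v$, let $f_{v,j}$ be the identity. Otherwise write $p=p_{v,j}$. Let $f_{v,j}(a)$ be a most frequent value of $\pi_{uv}(\pi_{pu}(a))$ as $u$ ranges over the common $G$-neighbors of $p$ and $v$.

(a) Fix $j$, and consider the phases of class $j$ that are open at $A$. Their sets $I_{v,j}$ lie outside $A$ and have size at least $2^{j-1}$. By Lemma 3 their union has size at most $wK2^j$. So Lemma 4 applies to the number $\chi_j$ of distinct vertices $u_{v,j}$.

Since $v\in A$ and $u_{v,j}\notin A$, the vertex $u_{v,j}$ determines the checkpoint. Hence $|Q_A|\le w\sum_j\chi_j$. The $\chi_j$ are independent, and Markov's inequality gives
$$\Pr\Big[\sum_j\chi_j>9m_0L\Big]\le4^L2^{-9L}\le n^{-7}.$$

(b) Condition on the groups. For distinct close vertices $v,v'$ of a group, $p_{v,j}=v'$ holds exactly when $v'$ is chosen at a step where both remain. Thus $\Pr[p_{v,j}=v']=\Pr[p_{v',j}=v]$. Summing over $v$ shows that each member of a group is the pivot of one vertex in expectation.

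Let $\kappa(v)$ be the number of bad edges at $v$. Suppose that $f_{v,j}(x_p)\ne x_v$, where $p=p_{v,j}$. By (2), at least half of the paths $p,u,v$ contain a bad edge. Therefore $\max(\kappa(v),\kappa(p))\ge2^j/(8w)$. The expectation in (b) is thus at most
$$2\sum_v\ \sum_{j:\,2^j\le8w\kappa(v)}2^j\ \le\ 32w\sum_v\kappa(v)\ \le\ \frac{128w}{\tau}\,val(x).\qquad∎$$

**Samples.** For each non-root node $A$, each scale $i$ and each $r\in\{1,\dots,s\}$, draw a uniform order of $V$. These are the *orders of $A$*. All these orders are independent of one another and of the choices in Lemma 5.

Let $B$ be the sibling of $A$. If $v$ has scale $i$ at $A$, let $u_r(A,v)$ be the first element of $\Gamma(v)\cap B$ in the order indexed by $(A,i,r)$. Put
$$S_{A,i}=\{(i,r,u_r(A,v)):1\le r\le s,\ v\text{ has scale }i\text{ at }A\},\qquad S_A=\bigcup_iS_{A,i}.$$
The set $B$ is an interval of $<_A$. The sets $\Gamma(v)\cap B$ of scale $i$ have size at least $2^i$, and their union has size at most $w2^{i+1}$. Lemma 4 therefore gives
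$$\mathbf E|S_{A,i}|\le2sm_0,\qquad \Pr\big[|S_A|>(2s+7)m_0L\big]\le n^{-7}.\tag{3}$$

We call these orders, together with the choices in Lemma 5, the *initial choices*. They are *good* if $|Q_A|\le9wm_0L$ and $|S_A|\le(2s+7)m_0L$ for all non-root $A$. This fails with probability at most $4n^{-6}\le1/16$.

### 4.2 The algorithm

Fix the initial choices, good or not.

**Messages.** A *message* at a non-root node $A$ is a map $y:Q_A\sqcup S_A\to\Omega$. It must agree with the message at the parent $C$ on $Q_A\cap Q_C$. (The set $Q_V$ is empty.) After the message is chosen, an integer $g_A$, called the *coin* of $A$, is drawn as described below. A *history* at $A$ lists the messages and coins on the path from the root to $A$, including those of $A$. The history at the root is empty.

The *prediction* of a phase is $a_{v,j}=f_{v,j}(y(p_{v,j}))$. It is the same at all nodes where the phase is open.

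**Coins and inspections.** Each non-root node is either *blocked* or *unblocked*. At a blocked node $g_A=0$. At an unblocked node $g_A\in\{0,\dots,L\}$ is drawn afresh, with $\Pr[g_A\ge t]=2^{-t}$ for $0\le t\le L$.

Suppose $v$ has scale $i$ and class $j$ at $A$, and put $t=\max(0,\,j-i-\log s)$. We say that $v$ is *inspected* at $A$ if $A$ is unblocked and $g_A\ge t$. Let $\xi_{A,v}=2^t$ in that case, and $\xi_{A,v}=0$ otherwise. At an unblocked node,
$$\mathbf E\,\xi_{A,v}=1,\qquad \mathrm{Var}\,\xi_{A,v}\le2^{j-i}/s,\qquad \Pr[\xi_{A,v}\ne0]\le s2^{i-j}.\tag{4}$$

For $A'\supseteq A$, the set $S_{A',i}$ is *pending* at $A$ if some $v\in A$ of scale $i$ at $A'$ was inspected at $A'$, and the phase of $v$ at $A'$ is still open at $A$. The *load* of $A$ is the sum of the coins at its proper ancestors plus the total size of the sets $S_{A',i}$, with $A'\supsetneq A$, that are pending at $A$. The node $A$ is blocked exactly when its load exceeds $ML$, where
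$$M=\lceil(4s^2m_0wK+4)/\theta\rceil.$$
Blocking depends only on the orders and coins of proper ancestors. It does not depend on messages or on the choices in Lemma 5.

**Lemma 6.** *Over the orders and coins, each node is blocked with probability at most $\theta$.*

*Proof.* Fix $A$. The coins contribute at most $4L$ to its expected load.

Let $O_j$ be the set of host neighbors outside $A$ of the vertices $v\in A$ with $D_A(v)<K2^j$. By Lemma 3, $|O_j|\le wK2^j$. Let $A'$ be a non-root proper ancestor of $A$, with sibling $B'$. A phase of class $j$ can make $S_{A',i}$ pending at $A$ only if $2^i\le|O_j\cap B'|$. Given the orders, the probability that some phase of class $j$ does so is at most $s2^{i-j}$, because all these phases use the same coin and the same threshold.

The siblings $B'$ are disjoint. By (3), the expected total size of the pending sets is therefore at most
$$\sum_j\sum_{A'}\ \sum_{i:\,2^i\le|O_j\cap B'|}2sm_0\cdot s2^{i-j}\ \le\ \sum_j4s^2m_0\,2^{-j}|O_j|\ \le\ 4s^2m_0wKL.$$
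Markov's inequality completes the proof. ∎

**Fields.** A message at $A$ defines unary costs, or *fields*, which stand in for the edges to the sibling $B$. Suppose $v$ has scale $i$ and class $j$ at $A$, and write $d=d_A(v)$ and $a=a_{v,j}$. For $b,b'\in\Omega$ define
$$h_u(b,b')=c_{vu}(b,b')-c_{vu}(a,b'),\qquad e_u(b,b')=h_u(b,b')-h_u(b,\pi_{vu}(a)).$$
Then $|h_u|\le1$ and $|e_u|\le2$. Moreover $e_u(b,b')=0$ if $b=a$, or $b'=\pi_{vu}(a)$, or $vu\notin E(G)$. With $u_r=u_r(A,v)$, set
$$\beta_{A,v}(b)=\sum_{u\in\Gamma(v)\cap B}h_u(b,\pi_{vu}(a)),\qquad \Delta_{A,v}(b)=\frac ds\sum_{r=1}^s e_{u_r}\big(b,\,y(i,r,u_r)\big).$$
If $A$ is blocked, set $\Delta_{A,v}=0$ instead. Thus $\beta$ is the cost of moving $v$ from $a$ to $b$ when all its neighbors in $B$ conform to the prediction, and $\Delta$ is a sampled correction.

Let $\omega_A=3$ if $A$ is blocked, and $\omega_A=2\theta$ otherwise. The field and its inspected version are
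$$\varphi_{A,v}(b)=\beta_{A,v}(b)+\Delta_{A,v}(b)+\omega_Ad\,[b\ne a],\qquad \hat\varphi_{A,v}=\varphi_{A,v}+(\xi_{A,v}-1)\Delta_{A,v}.$$
We have $\|\Delta_{A,v}\|_\infty\le2d$ and $\|\varphi_{A,v}\|_\infty\le4d$. If $d_A(v)=0$, all these functions are zero. Note that $\hat\varphi_{A,v}$ uses sample values only when $v$ is inspected.

Write $\|\Delta_A\|=\sum_{v\in A}\|\Delta_{A,v}\|_\infty$. For a distribution $\mu$ on assignments of $A$, write $\varphi_A(\mu)=\mathbf E_{x\sim\mu}\sum_{v\in A}\varphi_{A,v}(x_v)$. For distributions $\mu,\mu'$ on two siblings, let $c(\mu,\mu')$ be the expected cost of the edges between them under independent draws. An assignment is identified with its point mass.

**The recursion.** For a node $A$, a history $\eta$ at $A$ and a count vector $k$ with sum $|A|$, we define a number $W(A,\eta,k)$ and a distribution $\mu(A,\eta,k)$. The distribution is supported on assignments of $A$ with counts exactly $k$.

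At a leaf $v$, the vector $k$ specifies a value $x_v$, and $\mu$ is the point mass at $x_v$. For a phase $(v,j)$, let $(v,j')$ be the first phase of $v$ with $2^{j'}\ge K2^j$, and put $z_{v,j}=a_{v,j'}$. If there is no such phase, put $z_{v,j}=x_v$. Define
$$\Lambda_{v,j}=\theta2^j[z_{v,j}\ne a_{v,j}]+\sum_{A\in\mathcal A(v,j)}\hat\varphi_{A,v}(z_{v,j}),\qquad W(\{v\},\eta,k)=c_v(x_v)+\sum_j\Lambda_{v,j}.\tag{5}$$

Now let $C$ be an internal node with history $\eta$ and children $A,B$. For $N\in\{A,B\}$ choose a message $y_N$ and a count vector $k_N$. Let $\eta_N$ extend $\eta$ by $y_N$ and the coin $g_N$. Averaging over that coin, put
$$\bar\mu_N=\mathbf E\,\mu(N,\eta_N,k_N),\qquad U_N=\mathbf E\,W(N,\eta_N,k_N)-\varphi_N(\bar\mu_N)+\frac\theta4\|\Delta_N\|.$$
Then define
$$W(C,\eta,k)=\min_{y_A,\ y_B,\ k_A+k_B=k}\big\{U_A+U_B+c(\bar\mu_A,\bar\mu_B)\big\}.\tag{6}$$
Let $\mu(C,\eta,k)=\bar\mu_A\times\bar\mu_B$ for the lexicographically first minimizer.

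Let $W_0$ and $\mu_0$ be the number and the distribution at the root, for the count vector of the input. The algorithm makes the initial choices and stops if they are not good. Otherwise it outputs a draw from $\mu_0$. To make this draw it descends the tree, using the minimizer at each node and then tossing independent coins for the two children.

**Lemma 7.** *For good initial choices, the algorithm runs within the time bound of Theorem 1.*

*Proof.* The *state* of a history at $A$ consists of its coins, its values on $Q_A$, and its values on the sets pending at $A$.

The coins have sum at most $(M+1)L$, as one sees at the last unblocked node. There are at most $4L$ coins, so at most $2^{(M+5)L}$ coin sequences occur. The coins determine which sets are pending. At an unblocked node these sets have total size at most $ML+(2s+7)m_0L$. At a blocked node every pending set was already pending at the parent, so the same bound holds by induction. Hence the numbers of states, messages and count vectors are all $n^{\mathrm{poly}(w,q,1/\tau,1/\varepsilon)}$.

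If a phase $(v,j)$ is closed at $A$, then $\Lambda_{v,j}$ is determined by the history at $A$. Let $W'$ be $W$ minus the sum of these terms. The subtraction does not change the minimizers. Moreover $W'$ obeys (6), with each $U_N$ increased by the terms of the phases that become closed on passing from $C$ to $N$.

Such a phase is open at $C$, and all nodes of $\mathcal A(v,j)$ contain $C$. So the state at $C$ gives its prediction, the numbers $\omega$ and $\xi$, and all the sample values occurring in $\Lambda_{v,j}$. The value $z_{v,j}$ is the prediction of the phase of $v$ at $N$, and is given by $y_N$.

The state at $C$ and the message $y_N$ also determine $\varphi_N$ and $\Delta_N$. Together with $g_N$, they determine the state at $N$. At a leaf, every phase that is not closed is open, so its term is determined by the state and $x_v$. By induction, $W'$, $\mu$ and the minimizer depend on the history only through its state.

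Finally, (6) uses only the one-vertex marginals of the distributions, so only these need to be stored. They are multiples of $2^{-4L^2}$, and all numbers in the computation have polynomial length. ∎

### 4.3 Correctness

Given a history at the leaf $v$ and a value $x_v$, put
$$P_v=\sum_j2^j[z_{v,j}\ne a_{v,j}],\qquad R_v=\sum_j2^j[x_v\ne a_{v,j}],$$
where $j$ ranges over the phases of $v$.

**Lemma 8.** *We have $P_v\le2R_v$ and*
$$\sum_j\sum_{A\in\mathcal A(v,j)}\big|\varphi_{A,v}(z_{v,j})-\varphi_{A,v}(x_v)\big|\le\frac\theta2P_v.$$

*Proof.* Let $Z=\sum_j2^j[z_{v,j}\ne x_v]$. Each nonzero term comes from a phase $j'$ with $a_{v,j'}\ne x_v$ and $2^j\le2^{j'}/K$. Summing the geometric series for each $j'$ gives $Z\le2R_v/K$. Since $|P_v-R_v|\le Z\le R_v/2$, we get $P_v\le2R_v$ and $R_v\le2P_v$. By (1) and $\|\varphi_{A,v}\|_\infty\le4d_A(v)$, the double sum is at most $16Z\le64P_v/K\le\theta P_v/2$. ∎

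**Lemma 9.** *For all initial choices, $\mathbf E_{x\sim\mu_0}\,val(x)\le W_0$.*

*Proof.* Expand (6) along the random descent that generates $x$. Each edge is counted once, at the node where its ends are separated. This gives
$$W_0-\mathbf E\,val(x)=\sum_v\mathbf E\Big[\theta P_v+\sum_j\sum_{A\in\mathcal A(v,j)}\Big(\hat\varphi_{A,v}(z_{v,j})-\varphi_{A,v}(x_v)+\frac\theta4\|\Delta_{A,v}\|_\infty\Big)\Big].$$
Fix a phase $(v,j)$. Write $a=a_{v,j}$ and $z=z_{v,j}$, and let sums over $A$ range over $\mathcal A(v,j)$. Put
$$\Xi(b)=\sum_A(\xi_{A,v}-1)\Delta_{A,v}(b).$$
By Lemma 8 it suffices to prove
$$\mathbf E|\Xi(z)|\le\frac\theta22^j\Pr[z\ne a]+\frac\theta4\sum_A\mathbf E\|\Delta_{A,v}\|_\infty.\tag{7}$$

Each $\Delta_{A,v}$ is determined before the coin of $A$ is drawn, and it vanishes if $A$ is blocked. So for each fixed $b$, the summands of $\Xi(b)$ are martingale differences. If $v$ has scale $i$ at $A$, then $\|\Delta_{A,v}\|_\infty\le2^{i+2}$. Hence (4) gives
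$$\mathbf E\,\Xi(b)^2\le\frac{4\cdot2^j}{s}\sum_A\mathbf E\|\Delta_{A,v}\|_\infty.$$

The value $z$ may depend on all the coins. However, $\Xi(a)=0$, so for every outcome
$$|\Xi(z)|\le\frac\theta22^j[z\ne a]+\frac1{2\theta2^j}\sum_{b\in\Omega}\Xi(b)^2.$$
Taking expectations and using $2q/(\theta s)\le\theta/4$ proves (7). ∎

**Lemma 10.** *Averaged over all initial choices, $\mathbf E\,W_0\le(1+\varepsilon/4)\,opt$.*

*Proof.* Fix an optimal solution $x^*$. We bound (6) by making particular choices from the root downwards, with coins drawn as before. Each node receives the count vector of $x^*$, and each message equals $x^*$ on the set $Q_N$ of its node $N$. Thus all the values $a_{v,j}$ and $z_{v,j}$ are determined by $x^*$ and the choices in Lemma 5.

Name the children of each internal node $A$ and $B$ in a fixed way. For each child $N$ we specify a *reference distribution* $\nu_N$ on the assignments of its sibling. Each sample $(i,r,u)\in S_N$ then receives an independent value from the marginal of $\nu_N$ at $u$.

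- For the first child, $\nu_A$ is $x^*$ restricted to $B$. This fixes $y_A$, and hence $\bar\mu_A$.
- For the second child, $\nu_B=\bar\mu_A$.

Expectations below are over the initial choices, these messages and the coins. Summing (6) over the internal nodes gives
$$\mathbf E\,W_0\le\sum_v\mathbf E\Big[c_v(x_v^*)+\sum_j\Lambda_{v,j}\Big]+\sum_C\mathbf E\Big[c(\bar\mu_A,\bar\mu_B)+\sum_{N=A,B}\Big(\frac\theta4\|\Delta_N\|-\varphi_N(\bar\mu_N)\Big)\Big].\tag{8}$$

Now $z_{v,j}$ does not depend on the coins, so $\mathbf E\,\hat\varphi_{N,v}(z_{v,j})=\mathbf E\,\varphi_{N,v}(z_{v,j})$. Put $R=\sum_vR_v$. Lemma 8 gives
$$\sum_{(v,j)}\mathbf E\,\Lambda_{v,j}\le\sum_N\mathbf E\,\varphi_N(x^*)+3\theta\,\mathbf ER.\tag{9}$$

*Comparison with the exact fields.* For $v\in N$ with $d_N(v)\ge1$, let $F_{N,v}(b)$ be the expectation of $\sum_uh_u(b,x_u)$ for $x\sim\nu_N$. Here $u$ ranges over the host neighbors of $v$ in the sibling of $N$. Put $\psi_{N,v}=\varphi_{N,v}-F_{N,v}$, and extend $F_N$ and $\psi_N$ to distributions as we did for $\varphi_N$. Then
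$$F_A(x^*)-F_A(\bar\mu_A)=c(x^*_A,x^*_B)-c(\bar\mu_A,x^*_B),$$
$$F_B(x^*)-F_B(\bar\mu_B)=c(\bar\mu_A,x^*_B)-c(\bar\mu_A,\bar\mu_B).$$
Adding $c(\bar\mu_A,\bar\mu_B)$ to these two expressions gives $c(x_A^*,x_B^*)$. Therefore (8) and (9) imply
$$\mathbf E\,W_0\le opt+3\theta\,\mathbf ER+\sum_N\mathbf E\,\mathcal E_N,\qquad \mathcal E_N=\psi_N(x^*)-\psi_N(\bar\mu_N)+\frac\theta4\|\Delta_N\|.\tag{10}$$

*The error at one node.* Fix a non-root node $N$. For $v\in N$ with $d_N(v)\ge1$, let $a_v$ be the prediction of its phase at $N$. Let $\sigma_v$ be the expected number, for $x\sim\nu_N$, of $G$-neighbors $u$ of $v$ in the sibling with $x_u\ne\pi_{vu}(a_v)$. Summing over these vertices, put
$$X_N=\sum_vd_N(v)[x_v^*\ne a_v],\qquad Y_N=\sum_vd_N(v)\Pr_{x\sim\bar\mu_N}[x_v\ne a_v],\qquad \sigma_N=\sum_v\sigma_v.$$

The tables $W$ and $\mu$ at a node disjoint from $N$ do not involve the orders of $N$. The reference distributions on the path from the root to $N$ use only such tables. Consequently the orders of $N$ are independent of the following data, taken jointly: the history at the parent of $N$, the predictions, the distribution $\nu_N$, and whether $N$ is blocked. Condition on these data.

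Suppose first that $N$ is unblocked, and write $d=d_N(v)$. Then $\Delta_{N,v}$ is the average of $s$ independent copies of $d\,e_u(\cdot,b')$. Here $u$ is uniform among the $d$ host neighbors of $v$ in the sibling, and $b'$ is drawn from the marginal of $\nu_N$ at $u$. Each copy has mean $F_{N,v}-\beta_{N,v}$, has norm at most $2d$, and is nonzero with probability at most $\sigma_v/d$. Hence the error $\zeta_v=\beta_{N,v}+\Delta_{N,v}-F_{N,v}$ and the correction $\Delta_{N,v}$ satisfy
$$\zeta_v(a_v)=0,\qquad \mathbf E\,\zeta_v(b)^2\le4d\sigma_v/s,\qquad \mathbf E\|\Delta_{N,v}\|_\infty\le2\sigma_v.$$
Let $T_v=\sum_b\zeta_v(b)^2/(4\theta d)$. Then $\mathbf E\,T_v\le\theta\sigma_v/8$, and $|\zeta_v(b)|\le\theta d[b\ne a_v]+T_v$ for every $b$. It follows that, simultaneously for all $b$,
$$\theta d[b\ne a_v]-T_v\ \le\ \psi_{N,v}(b)\ \le\ 3\theta d[b\ne a_v]+T_v.$$

If $N$ is blocked, we use $|F_{N,v}(b)-\beta_{N,v}(b)|\le2d[b\ne a_v]$ instead. This gives
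$$d[b\ne a_v]\ \le\ \psi_{N,v}(b)\ \le\ 5d[b\ne a_v].$$

These inequalities hold for all $b$ at once, so they can be applied to $\bar\mu_N$ even though it depends on the samples. Also, $X_N$ depends only on the choices in Lemma 5, so it is independent of the event that $N$ is blocked. By Lemma 6 that event has probability at most $\theta$. Removing the conditioning, we obtain
$$\mathbf E\,\mathcal E_N\le\theta\,\mathbf E\,[\,8X_N-Y_N+\sigma_N\,].\tag{11}$$

*Summing the errors.* Let $A,B$ be the children of $C$, and let $\kappa_C$ be the number of edges between them that are bad for $x^*$. By (2), an edge $vu$ with $v\in A$ contributes to $\sigma_A$ only if it is bad or $a_v\ne x_v^*$. Thus
$$\sigma_A\le X_A+\kappa_C.$$
For $v\in B$, $u\in A$ and $x\sim\bar\mu_A$, the event $x_u\ne\pi_{vu}(a_v)$ on an edge of $G$ requires one of four things: $x_u\ne a_u$, or $a_u\ne x_u^*$, or $a_v\ne x_v^*$, or the edge is bad. Thus
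$$\sigma_B\le Y_A+X_A+X_B+\kappa_C.$$
When we add (11) for $A$ and $B$, the term $Y_A$ cancels. We are left with
$$\mathbf E(\mathcal E_A+\mathcal E_B)\le10\theta\,\mathbf E(X_A+X_B)+2\theta\kappa_C.$$

By (1), $\sum_NX_N\le2R$. By Lemma 5, $\mathbf ER\le C_0\,opt$. Finally, $\sum_C\kappa_C\le2\,opt/\tau$. Substituting in (10) gives
$$\mathbf E\,W_0\le opt+\theta(23C_0+4/\tau)\,opt\le(1+24\theta C_0)\,opt\le(1+\varepsilon/4)\,opt.\qquad∎$$

*Proof of Theorem 1.* Consider first the algorithm without its stopping rule. Its output always has the required counts, so $val(x)-opt\ge0$. By Lemmas 9 and 10 this difference has expectation at most $\varepsilon\,opt/4$. It therefore exceeds $\varepsilon\,opt$ with probability at most $1/4$. The stopping rule adds at most $1/16$ to the probability of failure, which remains below $1/3$. Lemma 7 gives the running time. ∎

## 5 Open problems

Theorem 1 takes the decomposition as part of the input. Is there a ptas when the graph is only promised to have bounded mim-width, or bounded sampling width?

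The exponent of $n$ in our running time depends on $\varepsilon$. In the everywhere-dense case without cardinality conditions, this dependence can be avoided [16]. Can it be avoided for Bisection or Min Eq on permutation graphs?

The results of [8, 16] hold for every fixed arity. Is there a width parameter for hypergraphs that extends them in the same way?
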